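# A Global Observable Canonical Form for Input-Affine Rational Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observable canonical form is constructed for all real rational systems on a variety which are affine in the input, with any number of inputs and outputs. Inputs are piecewise constant, and trajectories must stay where the functions of the system are regular. Neither minimality nor observability is assumed. The canonical system is a minimal realization of maximal life time: it accepts every input accepted by any system with the same response. The transformation to the canonical form is regular along every trajectory. The proof rests on a bound for the order of the required Lie derivatives which holds at all reachable states of all realizations at once.

## I. INTRODUCTION

This paper constructs a canonical form for input-affine rational systems which is valid along every trajectory, and not only at generic states.

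A canonical form replaces a model by a standard representative with the same behavior. For rational systems the usual coordinate changes are birational. Such a change can move a reachable state, even the initial state, to a pole of the new equations. The new system then reproduces only part of the response, or none of it.

J. Němcová and J.H. van Schuppen [1] proposed an observable canonical form for minimal single-input-single-output systems, under a condition which implies rational observability. The main result here, Theorem V.8, goes further in three respects.

1. It covers every input-affine rational system in the sense of Def. III.1, with any number of inputs and outputs.
2. The canonical system reproduces the response of *every* equivalent system for the whole life time of that system.
3. The transformation is regular at every reachable state. For an algebraically controllable and rationally observable system it is biregular near the reachable set.

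The second item is the main difficulty. A response has realizations of unbounded dimension and degree, and each may continue it past singularities of the others. It must be shown that one finite-dimensional rational system contains all these continuations.

Section II states the problem and reviews earlier work. Section III introduces the systems and Section IV the canonical form. Section V proves the theorem and two consequences: a local-to-global principle for polynomial differential equations, and a bound on the number of state variables.

## II. PROBLEM FORMULATION

A trajectory of a rational system may end in finite time, at a pole or at infinity. The response map is therefore a partial map whose domain depends on the realization. Two systems are called equivalent if their response maps agree wherever both are defined. A representative of an equivalence class loses no information only if its domain contains the domains of all the other members.

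For linear systems this issue does not arise, and canonical forms are obtained by an ordered selection of coordinates, see V.M. Popov [2]. That device is also used below. H.J. Sussmann [3] proved existence and uniqueness of global minimal realizations of complete analytic systems. His state spaces are analytic manifolds.

The theory of rational systems was developed by Z. Bartosiewicz [4], by Y. Wang and E.D. Sontag [5], and by Němcová and van Schuppen [6], [7]. It is based on the observation field and gives uniqueness up to birational maps. The form of [1] belongs to this theory. Its coordinates are the derivatives of the output along the drift. These need not generate the observation field, so the existence assertion of [1] requires a further assumption, see Example IV.4. J. Němcová and M. Petreczky [8] treat Nash systems on small time intervals.

D. Pavlov and G. Pogudin [9] construct rational realizations of least dimension from input-output equations. S. Falkensteiner, D. Pavlov, and J.R. Sendra [10] construct observable and real ones for equations of low order. A. Demin, G. Pogudin, and C. Rackauckas [11] compute generators of the observation field. As explained there, Lie derivatives of order at most the dimension suffice for this. These results concern fields, hence generic states.

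At the remaining states no bound in terms of dimension and degree is possible, see Example IV.6. Multiplicity estimates such as that of A. Gabrielov [12] depend on the dimension and degree of a vector field, so they are not uniform over all realizations.

**Problem II.1.** Find a canonical form for all input-affine rational systems such that each canonical system is minimal and its response map extends that of every equivalent system.

## III. RATIONAL SYSTEMS

For an irreducible variety $X\subseteq\mathbb R^n$, let $A_X$ be its algebra of polynomials, $Q_X$ its field of rational functions, and $\dim X=\operatorname{trdeg}Q_X$. A rational function is *regular* at $x$ if it belongs to the local ring
$$\mathcal O_{X,x}=\{a/b \mid a,b\in A_X,\ b(x)\ne0\}.$$
All derivations are $\mathbb R$-linear, and $\Omega_B$ denotes the module of differentials of an $\mathbb R$-algebra $B$.

Fix $m\ge0$, $p\ge1$, and an input set $U\subseteq\mathbb R^m$ whose affine span is $\mathbb R^m$.

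**Definition III.1.** A *rational system* $s=(X,f_0,\dots,f_m,h,x_0)$ is given by
$$dx/dt=f_0(x)+\sum_{i=1}^m f_i(x)u_i,\qquad y=h(x),\qquad x(0)=x_0 .$$
Here $X$ is an irreducible variety, the $f_i\in Q_X^n$ are tangent to $X$, and $h\in Q_X^p$. Let $\operatorname{Dom}(s)$ be the set of points at which all the $f_i$ and $h$ are regular. It is required that $x_0\in\operatorname{Dom}(s)$.

An *input* $u$ takes values $\alpha_1,\dots,\alpha_k\in U$ for successive durations $t_1,\dots,t_k\geq 0$. It is *admissible* if the solution exists and stays in $\operatorname{Dom}(s)$ up to and including the final time. Denote the set of admissible inputs by $U_{pc}(s)$, the final state by $x(u)$, and the set of final states by $\operatorname{Reach}(s)$. The *response map* is $r_s(u)=h(x(u))$.

Let $L_i$ be the derivation of $Q_X$ defined by $f_i$. For a word $w=i_1\cdots i_k$ in the letters $0,\dots,m$ put $L_w=L_{i_1}\cdots L_{i_k}$. An *index* is a pair $\nu=(w,j)$ with $1\le j\le p$. Write
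$$h_\nu=L_wh_j,\qquad |\nu|=|w|,\qquad i\nu=(iw,j).$$

**Definition III.2.** The *observation algebra* of $s$ is the $\mathbb R$-algebra generated by all the $h_\nu$. Its field of fractions is the *observation field*. The system is *rationally observable* if this field is $Q_X$, and *algebraically controllable* if $\operatorname{Reach}(s)$ is Zariski dense in $X$.

Systems $s,s'$ are *equivalent* if $r_s=r_{s'}$ on $U_{pc}(s)\cap U_{pc}(s')$. A system is *minimal* if no equivalent system has a state variety of smaller dimension.

The following facts are standard in substance, compare [5]–[7].

**Proposition III.3.**

(a) Systems $s,s'$ are equivalent if and only if $h_\nu(x_0)=h'_\nu(x'_0)$ for all $\nu$. In that case $h_\nu(x(u))=h'_\nu(x'(u))$ for every $u$ admissible for both.

(b) Every system $s$ restricts to an equivalent, algebraically controllable system $s'$ on the Zariski closure of $\operatorname{Reach}(s)$, and $U_{pc}(s)\subseteq U_{pc}(s')$.

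(c) If $s$ is algebraically controllable, $x\in\operatorname{Reach}(s)$, and $0\ne g\in\mathcal O_{X,x}$, then $L_wg(x)\neq0$ for some $w$.

(d) For equivalent algebraically controllable systems, $h_\nu\mapsto h'_\nu$ defines an isomorphism of observation algebras which commutes with the $L_i$.

*Proof.* For $\alpha\in U$ let $L^\alpha$ be the derivation belonging to the constant input $\alpha$. For $g$ regular at $x_0$, the function $g(x(u))$ is analytic in small durations, and its derivatives at zero are
$$(L^{\alpha_1})^{n_1}\cdots(L^{\alpha_k})^{n_k}g(x_0).$$
The $L^\alpha$ span the same real vector space as the $L_i$. This gives necessity in (a).

On an interval of constant input, the functions $L_wg(x(t))$ are analytic. Their values at one time, for all $w$, determine their Taylor series there, and hence determine them on the interval. Induction over the intervals gives the rest of (a).

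For reachable $x$ consider the $L_i$-stable ideal
$$J_x=\{g\in\mathcal O_{X,x}\mid L_wg(x)=0\text{ for all }w\}.$$
By the same two arguments, $J_x\cap A_X$ is independent of $x$ and equals the ideal of $\operatorname{Reach}(s)$. This gives (c).

The ideal $J_{x_0}$ is prime. Indeed, if $g(x(u))$ and $g'(x(u))$ are nonzero analytic germs for two sequences of input values, then both are nonzero for the concatenated sequence, and so is their product. Thus the closure of $\operatorname{Reach}(s)$ is irreducible and the $L_i$ descend to it, which gives (b).

Finally, by (c), the numbers $h_\nu(x_0)$ determine which polynomials in the $h_\nu$ are zero. This gives (d). ∎

## IV. CANONICAL FORMS

**Definition IV.1.** A *canonical form* is a set of systems containing exactly one member of each equivalence class. A system $s$ has *maximal life time* if $U_{pc}(s')\subseteq U_{pc}(s)$ for every equivalent system $s'$.

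**Definition IV.2.** A *selection* is a finite set $W$ of indices which contains all $(\emptyset,j)$ and for which $i\nu\in W$ implies $\nu\in W$. A system has *shape* $W$ if $X\subseteq\mathbb R^W$ and
$$
\begin{aligned}
dx_\nu/dt&=f_{0,\nu}(x)+\sum_{i=1}^m f_{i,\nu}(x)u_i, &&\nu\in W,\\
f_{i,\nu}(x)&=x_{i\nu}, &&\text{whenever } i\nu\in W,\ 0\le i\le m,\\
y_j&=x_{(\emptyset,j)}, &&1\le j\le p.
\end{aligned}
$$

A *chain selection* uses only the letter $0$. For $m=p=1$ the chain shapes give the equations of [1].

Order the indices by length and then lexicographically. Put the chain selections before all other selections. Order each of these two groups by cardinality and then lexicographically. This is a well-ordering.

**Definition IV.3.** A system is in the *observable canonical form* if

1. it is algebraically controllable and has maximal life time; and
2. it has a shape $W$, and no equivalent system satisfying item 1 has an earlier shape.

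Item 2 is only a normalization. To see that the form is well defined one must prove that every class contains a system which has a shape and satisfies item 1, and that there is at most one such system of each shape.

**Example IV.4.** On the circle $x_1^2+x_2^2=1$ consider
$$dx_1/dt=x_2u,\qquad dx_2/dt=-x_1u,\qquad y=x_1,\qquad x_0=(0,1).$$
This system is algebraically controllable and rationally observable, and $L_0=0$. By Proposition III.3(d), an equivalent algebraically controllable system of chain shape would have the observation field $\mathbb R(h)$. But $L_1h=x_2\notin\mathbb R(x_1)$. Hence the form of [1] contains no representative of this class. The displayed system is in the form of Def. IV.3.

**Example IV.5.** The system
$$dx/dt=(1+x^2)/2,\qquad y=2x/(1+x^2),\qquad x_0=0,$$
is minimal and rationally observable. Its output is $\sin t$, but only for $t<\pi$. Its canonical system is $dx_1/dt=x_2$, $dx_2/dt=-x_1$ on the circle, which exists for all time.

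**Example IV.6.** For an integer $k\ge2$, the system
$$dx_1/dt=-1,\qquad dx_2/dt=-kx_2/x_1,\qquad y=x_2,\qquad x_0=(1,1),$$
on $\mathbb R^2$ has the output $(1-t)^k$ for $t<1$. Its observation field is generated by $h$ and $L_0h$.

The equation $y^{(k)}=(-1)^kk!$ realizes this output for all time. A chain system with fewer than $k$ variables cannot reach $t=1$. It would arrive there with zero velocity, contrary to uniqueness of solutions. The canonical system therefore has exactly $k$ state variables, although the dimension and the degrees of the given system do not depend on $k$.

## V. THE THEOREM

Fix an equivalence class. Let $A$ be the common observation algebra of its algebraically controllable members, $K$ its field of fractions, and $d=\operatorname{trdeg}K$. Put
$$A_N=\mathbb R[h_\nu : |\nu|\le N].$$

As a subfield of a finitely generated field, $K$ is finitely generated. So it is the field of fractions of some $A_{N_0}$. Choose $0\neq q\in A_{N_0}$ with $A_{N_0+1}\subseteq A_{N_0}[1/q]$. The latter ring is stable under the $L_i$, hence
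$$A[1/q]=A_{N_0}[1/q].\tag{1}$$
Choose a transcendence basis $b_1,\dots,b_d\in A_{N_0}$. After replacing $q$ by a multiple and increasing $N_0$, one may assume that $\Omega_{A[1/q]}$ is free with basis $db_1,\dots,db_d$.

The proof first describes the reachable states of all realizations in terms of $A$ alone. It then bounds orders of vanishing at these states, and finally converts that bound into regular state equations.

**Definition V.1.** A *chart* is an embedding of $\mathbb R$-algebras $A\subseteq\mathbb R[[z_1,\dots,z_d]]$ such that $z_1,\dots,z_d\in A$, and such that every nonzero $a\in A$ satisfies $L_wa(0)\ne0$ for some $w$.

Since $K$ is algebraic over $\mathbb R(z)$, the derivation $L_i$ agrees on $A$ with $\sum_k(L_iz_k)\,\partial/\partial z_k$. It is extended to $\mathbb R[[z]]$ by this formula.

The next proof uses a known argument on differentially simple rings, compare [13] and [14, Prop. 1.2.6].

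**Proposition V.2.** Let $s$ be an algebraically controllable member of the class and let $x\in\operatorname{Reach}(s)$. Then $x$ is a nonsingular point of $X$, and the differentials at $x$ of the elements of $A$ span a space of dimension $d$. Moreover, there is a chart with $a(0)=a(x)$ for all $a\in A$.

*Proof.* By Proposition III.3(c), the ring $B=\mathcal O_{X,x}$ has no nonzero proper ideal stable under all the $L_i$.

Every finitely generated $B$-module on which the $L_i$ act with the Leibniz rule is free. To see this, take a minimal set of generators. The coefficients of all relations among them generate a proper ideal. Differentiating a relation shows that this ideal is stable, so it is zero.

Let the $L_i$ act on $\Omega_B$ as Lie derivatives. The submodule $M$ generated by the $da$, $a\in A$, is stable. Thus $\Omega_B$ and $\Omega_B/M$ are free. Hence $x$ is nonsingular and $M$ is a direct summand, of rank $\operatorname{trdeg}K=d$.

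Choose $z_1,\dots,z_d\in A$, vanishing at $x$, whose differentials form a basis of $M$. Extend them to local coordinates. The partial derivatives of any $a\in A$ in the added coordinates vanish. Taylor expansion therefore gives the chart. ∎

The uniform bound comes from the next proposition. As in the Kowalevski–Painlevé test, it examines the variational equation along Laurent series solutions.

Let $E$ be a finitely generated $\mathbb R$-algebra with a derivation $D$. A *Laurent solution* is an $\mathbb R$-algebra homomorphism $\gamma:E\to\mathbb R((t))$ with $\gamma D=\frac{d}{dt}\gamma$. A *variation* of $\gamma$ is an $\mathbb R$-linear map $\xi:E\to\mathbb R((t))$ with
$$\xi(ab)=\gamma(a)\xi(b)+\gamma(b)\xi(a),\qquad \xi D=\tfrac{d}{dt}\xi .$$

**Proposition V.3.** Suppose that $\Omega_E$ is free of rank $e$, and let $\phi\in E$. There are only finitely many $c\in\mathbb R$ for which there exist a Laurent solution $\gamma$ and variations $\xi_1,\dots,\xi_e$ of it, linearly independent over $\mathbb R((t))$, such that
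$$\gamma(\phi)\in c/t+\mathbb R[[t]],\qquad \operatorname{res}\xi_l(\phi)=0\quad(1\le l\le e).$$

*Proof.* On $E[\tau]$ define
$$\theta=\tau(D+\partial/\partial\tau),\qquad g_i=\theta^i(\tau\phi).$$

(1) *A finite set.* Let $Z$ be the set of complex points of $E[\tau,\lambda_0,\dots,\lambda_e]$ at which the covector
$$dg_0-\lambda_0\,d\tau-\sum_{i=1}^e\lambda_i\,dg_i\tag{2}$$
is zero. Let $\Lambda\subseteq\mathbb C^{2e+3}$ be the Zariski closure of the image of $Z$ under the map
$$(c,\eta_0,\eta_1,\dots,\eta_e,\lambda)=(g_0,\tau,g_1,\dots,g_e,\lambda).$$
The form $\beta=dc-\sum_{i=0}^e\lambda_i\,d\eta_i$ pulls back to (2). By generic smoothness, $\beta$ vanishes on the tangent spaces at general points of every component of $\Lambda$.

A polynomial form with this property on a complex variety has the same property on every closed subvariety [15, Prop. 2.4]. On $\Lambda_0=\Lambda\cap\{\eta=0\}$ the form $\beta$ restricts to $dc$. So $c$ is constant on each irreducible component of $\Lambda_0$, and takes finitely many values there. It remains to show that every number in the statement is one of these values.

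(2) *A linear relation.* Extend $\gamma$ and $\xi_l$ by $\gamma(\tau)=t$ and $\xi_l(\tau)=0$. They carry $\theta$ to $\vartheta=t\,d/dt$. In particular,
$$\gamma(g_0)=c+O(t),\qquad \gamma(g_i)=O(t)\quad(i\ge1).\tag{3}$$

Let $V$ be the real span of the series $\xi_l(g_0)=t\xi_l(\phi)$. All its elements have constant coefficient zero. So $V$ has a basis $\rho_1,\dots,\rho_r$, with $r\le e$, whose orders $n_1,\dots,n_r$ are distinct and nonzero.

The operator $\vartheta-(\vartheta\rho_1)/\rho_1=\vartheta-n_1+O(t)$ annihilates $\rho_1$. It preserves the order of every series whose order differs from $n_1$. Repeating the construction with the images of $\rho_2,\dots,\rho_r$ gives an operator $\sum_{i=0}^rP_i\vartheta^i$ which annihilates $V$, with
$$P_i\in\mathbb R[[t]],\qquad P_0(0)=\prod_{i=1}^r(-n_i)\ne0 .$$
Division by $P_0$ yields $\lambda_1,\dots,\lambda_e\in\mathbb R[[t]]$ such that
$$\xi_l(g_0)=\sum_{i=1}^e\lambda_i\,\xi_l(g_i)\qquad(1\le l\le e).$$

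(3) *Specialization.* By equation (3),
$$\lambda_0=t^{-1}\Big(\gamma(g_1)-\sum_{i=1}^e\lambda_i\gamma(g_{i+1})\Big)$$
belongs to $\mathbb R[[t]]$. Put $\xi_0=\gamma\theta$. Since $\xi_0(\tau)=t$, the maps $\xi_0,\dots,\xi_e$ form a basis of the tangent space of $E[\tau]$ at the $\mathbb R((t))$-point $\gamma$. The covector (2) vanishes on each of them.

Hence $(\gamma,\lambda)$ satisfies the equations of $Z$. By the Nullstellensatz its image satisfies the equations of $\Lambda$. All coordinates of this image are power series. Setting $t=0$ gives the point $(c,0,\lambda(0))\in\Lambda_0$. ∎

**Proposition V.4.**

(a) For every nonzero $a\in A$ there is an integer $\mu(a)$ such that, in every chart, $L_wa(0)\neq0$ for some $|w|\le\mu(a)$.

(b) There is an integer $N_1$ such that, in every chart, some $d$ of the functions $h_\nu$, $|\nu|\le N_1$, have independent differentials at $0$.

*Proof.* Within the proof of (a), replace $q$ by $qa$. Introduce variables $v_{i,j}$ for $1\le i\le m$ and $0\le j\le d$. Put
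$$E=A[1/q][v],\qquad D=L_0+\sum_{i=1}^m v_{i,0}L_i+\sum_{i=1}^m\sum_{j<d}v_{i,j+1}\frac{\partial}{\partial v_{i,j}} .$$
This describes the system driven by polynomials in time of degree at most $d$. These serve as an algebraic device and need not take values in $U$. The module $\Omega_E$ is free of rank $e=d+m(d+1)$. Neither $E$ nor $D$ depends on a chart.

(1) *In every chart there are a real vector $v^0$ and an integer $k$ such that $D^kq(0,v^0)\ne0$.*

Let $\mathfrak P$ be the kernel of the homomorphism
$$A[v]\to\mathbb R[v][[t]],\qquad g\mapsto\sum_k D^kg(0,v)\,t^k/k! .$$
It is prime and $D$-stable, and $\mathfrak P\cap\mathbb R[v]=0$. It suffices to prove that $\mathfrak p=\mathfrak P\cap A$ is zero.

For $g\in\mathfrak p$ one has $L_0g+\sum_i v_{i,0}L_ig\in\mathfrak P$. Suppose that $L_ig\notin\mathfrak p$ for some $i\ge1$, say $i=1$. In the field of fractions of $A[v]/\mathfrak P$, consider the subfield generated by $A/\mathfrak p$ and the $v_{i,j}$ with $i\geq 2$. It contains $v_{1,0}$, so it is $D$-stable, so it contains every $v_{1,j}$.

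This subfield thus contains $m(d+1)$ algebraically independent elements. But its transcendence degree is at most $d+(m-1)(d+1)$, a contradiction. Hence $L_ig\in\mathfrak p$ for all $i\ge1$, and then also for $i=0$. All elements of $\mathfrak p$ vanish at $0$, so Def. V.1 gives $\mathfrak p=0$.

(2) *Every chart gives a Laurent solution with $e$ independent variations.*

Put $\zeta=(z,v-v^0)$ and $S=\mathbb R[[\zeta]]$. For $g\in S$ define
$$\gamma(g)=\sum_k D^kg(0)\frac{t^k}{k!},\qquad \xi_l(g)=\sum_k\frac{\partial (D^kg)}{\partial\zeta_l}(0)\frac{t^k}{k!}.$$
These maps satisfy the identities of a solution and its variations. They extend, with the same identities, to fractions whose denominator is not in $\ker\gamma$. By step (1) these fractions include $E$. The $\zeta_k$ belong to $E$, and the matrix $(\xi_l(\zeta_k))$ equals $I+O(t)$. So the variations are independent.

(3) *A bound for logarithmic derivatives.*

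Fix $\phi\in E$. Suppose that in a chart
$$\phi=DG/G+\psi,\qquad G\in\mathbb R[[z]],\quad\psi\in S,\quad\gamma(G)\ne0.\tag{4}$$
Then $\gamma(\phi)$ has at most a simple pole, with residue $\operatorname{ord}\gamma(G)$. Moreover
$$\xi_l(\phi)=\frac{d}{dt}\left(\frac{\xi_l(G)}{\gamma(G)}\right)+\xi_l(\psi)$$
has residue zero. By Proposition V.3, $\operatorname{ord}\gamma(G)$ is at most an integer $\mu$ which is independent of the chart and of $G$.

Now $D^kG$ is an $\mathbb R[v]$-linear combination of the $L_wG$ with $|w|\le k$. Hence $L_wG(0)\ne0$ for some $|w|\le\mu$. Taking $\phi=Da/a$ and $G=a$ proves (a).

(4) *Proof of (b).*

Put $\omega=db_1\wedge\dots\wedge db_d$. Define $\phi_i\in A[1/q]$ by $L_i\omega=\phi_i\omega$, and put $\phi=\phi_0+\sum_i v_{i,0}\phi_i$.

In a chart, write $dz=dz_1\wedge\dots\wedge dz_d$. Then $\omega=G\,dz$ and $L_i(dz)=\psi_i\,dz$ with $G,\psi_i\in\mathbb R[[z]]$, and
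$$\phi_i=L_iG/G+\psi_i .$$
Since $dz$ is an $A[1/q]$-multiple of $\omega$, one has $1/G\in A[1/q]$ and therefore $\gamma(G)\neq0$. So equation (4) holds.

Take a shortest word $w$ with $L_wG(0)\ne0$. By step (3), $|w|\le\mu$. By the Leibniz rule and the choice of $w$, the form $L_w\omega$ has the value $L_wG(0)\,dz\neq0$ at $0$. It is also a sum of forms
$$dL_{w_1}b_1\wedge\dots\wedge dL_{w_d}b_d,\qquad |w_k|\le\mu .$$
One of these is nonzero at $0$. So the differentials of the generators of $A_{N_0+\mu}$ span the cotangent space, and $N_1=N_0+\mu$ suffices. ∎

Independent differentials do not yet give regular equations, because the variety of the $h_\nu$ may have several branches through one point. The next proposition separates the branches with a bounded number of further derivatives.

It uses the following facts about a localization $B$ of a finitely generated real domain at a maximal ideal. The completion $\hat B$ is reduced and flat over $B$, and $g\hat B\cap B=gB$ for every $g\in B$, see [16, Ch. VIII].

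**Proposition V.5.** There is an integer $N\geq N_0$ such that, in every chart, every element of $A$ can be written as $a'/a''$ with $a',a''\in A_N$ and $a''(0)\ne0$.

*Proof.* There are finitely many algebraically independent tuples $a=(a_1,\dots,a_d)$ of functions $h_\nu$ with $|\nu|\le N_1$. For each such tuple and each
$$g\in\{h_1,\dots,h_p\}\cup\{L_ia_k\mid 0\le i\le m,\ 1\le k\le d\},\tag{5}$$
choose a real polynomial $F(a,Y)$ of least positive degree in $Y$ with $F(a,g)=0$. Then $F_Y(a,g)\neq0$. Let $\mu$ be the largest of the finitely many integers $\mu(F_Y(a,g))$. Put
$$N=\max(N_0,\ N_1+1+\mu).$$

Fix a chart. By Proposition V.4(b) and the formal inverse function theorem, one may assume that $z=a-a(0)$ for one of these tuples. Let $B$ be the localization of $A_N$ at the ideal of functions vanishing at $0$. It must be shown that $A\subseteq B$.

The chart extends to a local homomorphism $\pi:\hat B\to\mathbb R[[z]]$. Substitution of $a-a(0)$ for $z$ gives a homomorphism $\sigma:\mathbb R[[z]]\to\hat B$ with $\pi\sigma=\mathrm{id}$. Let $T$ be the image of $\sigma$.

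By flatness, $q$ is not a zero divisor of $\hat B$. The reduced ring $C=\hat B[1/q]$ therefore contains $\hat B$, and by (1) it contains $A$. For large $r$, the derivation $q^rL_i$ preserves $B$ and extends continuously to $\hat B$. So $L_i$ extends to $C$, and
$$L_i\sigma(\varphi)=\sum_k\sigma(\partial\varphi/\partial z_k)\,L_ia_k\qquad(\varphi\in\mathbb R[[z]]).\tag{6}$$
It follows that, for $N_1+1\le j<N$,
$$L_i\big(T[A_j]\big)\subseteq T[A_{j+1}]\subseteq\hat B,\qquad \pi L_i=L_i\pi\ \text{ on }T[A_j].\tag{7}$$

Take $g$ as in (5) and put $\varphi=\pi(g)$. In $\mathbb R[[z]][Y]$ factor
$$F(a,Y)=(Y-\varphi)H(Y).$$
Apply $\sigma$ to the coefficients of $H$ and substitute $Y=g$. This gives an element $\eta\in T[A_{N_1+1}]$ with
$$(g-\sigma\varphi)\,\eta=0,\qquad \pi(\eta)=H(\varphi)=F_Y(a,g).$$

In a reduced ring, $\delta\eta=0$ implies $\delta L_i\eta=0$. Indeed, differentiating and multiplying by $\delta$ gives $\delta^2L_i\eta=0$, so that $(\delta L_i\eta)^2=0$. By induction,
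$$(g-\sigma\varphi)\,L_w\eta=0\quad\text{for all }w.$$
By (7) and the choice of $\mu$, there is a word $w$ with $|w|\le\mu$ for which $L_w\eta$ lies in $\hat B$ and $\pi(L_w\eta)(0)\ne0$. This element is a unit. Hence $g=\sigma\varphi\in T$.

Thus $T$ contains all the elements (5). By (6) it is stable under the $L_i$, so $A\subseteq T\subseteq\hat B$. For any $g\in A$ and large $r$,
$$q^rg\in q^r\hat B\cap B=q^rB .$$
Therefore $g\in B$. ∎

For a selection $W$ write $h_W=(h_\nu)_{\nu\in W}$.

**Proposition V.6.** Let $N$ be as in Proposition V.5. The class contains an algebraically controllable system of maximal life time and of shape $W=\{\nu : |\nu|\le N\}$.

*Proof.* Let $I$ be the prime ideal of relations among the $h_\nu$, $\nu\in W$, in $A$. Let $\bar X\subseteq\mathbb R^W$ be its zero set.

Let $s$ be any algebraically controllable member of the class. A polynomial which vanishes on $h_W(\operatorname{Reach}(s))\subseteq\bar X$ belongs to $I$. Hence $\bar X$ is irreducible, $A_{\bar X}=A_N$, and $Q_{\bar X}=K$. Define $\bar s$ on $\bar X$ by
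$$\bar f_{i,\nu}=h_{i\nu},\qquad \bar h_j=\bar x_{(\emptyset,j)},\qquad\bar x_0=h_W(x_0).$$
By Proposition III.3 these data do not depend on $s$.

Let $x\in\operatorname{Reach}(s)$. By Propositions V.2 and V.5, every $a\in A$, regarded as a rational function on $\bar X$, is regular at $h_W(x)$ and has the value $a(x)$ there. So $h_W(x)\in\operatorname{Dom}(\bar s)$, and $h_W$ maps each trajectory of $s$ to a trajectory of $\bar s$ with the same input and output.

Thus $\bar s$ is an algebraically controllable member of the class, of shape $W$, and $U_{pc}(s)\subseteq U_{pc}(\bar s)$. By Proposition III.3(b) this inclusion holds for all other members as well. ∎

**Proposition V.7.** A system of shape $W$ is rationally observable. Two equivalent algebraically controllable systems of shape $W$ are identical.

*Proof.* Induction on $|\nu|$ gives $x_\nu=h_\nu$ for $\nu\in W$, which proves the first claim. It also shows that the ideal of $X$ is the ideal of relations among these $h_\nu$, that $f_{i,\nu}=h_{i\nu}$, and that the initial state is $h_W(x_0)$. By Proposition III.3(a) and (d), these data are the same for both systems. ∎

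**Theorem V.8.** Every input-affine rational system $s$ in the sense of Def. III.1 is equivalent to exactly one system $s_c$ in the observable canonical form. Let $X_c$ be its state variety and $W$ its shape.

(a) The system $s_c$ is minimal, algebraically controllable, and rationally observable. Its reachable states are nonsingular points of $X_c$.

(b) Every input $u$ admissible for $s$, or for any equivalent system, is admissible for $s_c$. The map $h_W$ is regular on $\operatorname{Dom}(s)$, and $x_c(u)=h_W(x(u))$ for all $u\in U_{pc}(s)$.

(c) If $s$ is algebraically controllable, then $h_W$ is a submersion to $X_c$ at every reachable state. If $s$ is also rationally observable, then $h_W$ is a biregular isomorphism from a Zariski open neighborhood of $\operatorname{Reach}(s)$ onto a Zariski open subset of $X_c$.

*Proof.* By Proposition V.6, some selection is the shape of an equivalent system satisfying item 1 of Def. IV.3. There is a first such selection $W$. By Proposition V.7 the corresponding system is unique.

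(a) Proposition V.7 gives rational observability, so $\dim X_c=d$. Any equivalent system has dimension at least that of its restriction in Proposition III.3(b), which is at least $d$. Nonsingularity follows from Proposition V.2.

(b) This follows from maximal life time and Proposition III.3(a), because the coordinates of $s_c$ are its functions $h_\nu$, $\nu\in W$.

(c) Let $x\in\operatorname{Reach}(s)$ and $x'=h_W(x)$. By (b), $x'$ is reachable for $s_c$, so
$$A\subseteq\mathcal O_{X_c,x'}\subseteq\mathcal O_{X,x}.$$
By Proposition V.2 the differential of $h_W$ at $x$ has rank $d$.

If $s$ is rationally observable, both local rings are regular of dimension $d$, and the inclusion induces an isomorphism of their completions. They also have the same field of fractions. The identity $g\hat B\cap B=gB$ shows that they are equal. Hence the rational inverse of $h_W$ is regular at $x'$. The points of $\operatorname{Dom}(s)$ at whose image the inverse is regular form the required open set. ∎

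**Corollary V.9.** Let $y$ be a real function on an open interval $J$. Suppose that near each point of $J$ it is a coordinate of a solution of an autonomous polynomial differential system, whose size and degree may depend on the point. Then there are an integer $n$ and real polynomials $P,Q$ such that, on all of $J$,
$$y^{(n)}=\frac{P(y,\dots,y^{(n-1)})}{Q(y,\dots,y^{(n-1)})},\qquad Q(y,\dots,y^{(n-1)})>0 .$$

*Proof.* The function $y$ is analytic. Let $A=\mathbb R[y,y',\dots]$, an algebra of functions on $J$, with $L_0=d/dt$. For $t_0\in J$, start a local system at $t_0$ and restrict it as in Proposition III.3(b). By the identity theorem its observation algebra is $A$. Proposition V.2 gives a chart in which evaluation at $0$ is evaluation at $t_0$.

The integer $N$ of Proposition V.5 serves all charts of $A$. Hence the ideal $\{g\in A_N\mid g\,y^{(N+1)}\in A_N\}$ has no common zero on $J$. Take $n=N+1$, and let $Q$ represent the sum of the squares of finitely many generators of this ideal. ∎

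By Example IV.6, the number of canonical coordinates is not bounded in terms of $d$. A bound exists if the coordinates need not be Lie derivatives. It follows from Theorem V.8 by a classical general position argument.

**Corollary V.10.** A class of minimal dimension $d\ge1$ contains an algebraically controllable, rationally observable system of maximal life time with $X\subseteq\mathbb R^{2d}$. If $d$ is a power of two, there is a class with $m=p=1$ for which $2d$ cannot be lowered.

*Proof.* By resolution of singularities [17], the nonsingular part of $X_c$ is Zariski open in a nonsingular projective variety over $\mathbb R$. Remove the quadric $\sum x_i^2=0$. The result is a nonsingular affine variety $Z$ whose real points form a compact $d$-manifold $M$.

This manifold embeds smoothly in $\mathbb R^{2d}$ [18]. By polynomial approximation, for some $r\ge2$ the real polynomial maps $\psi$ of degree at most $r$ which embed $M$ in $\mathbb R^{2d}$ form a nonempty open set.

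For $x\in M$ and nonreal $x'\in Z(\mathbb C)$, the equation $\psi(x)=\psi(x')$ imposes $4d$ independent real linear conditions on $\psi$, since quadratics interpolate at $x,x',\overline{x'}$. Such pairs depend on $3d$ real parameters, so a general $\psi$ identifies none of them. The leading forms of a general $\psi$ have no common zero on the part of $Z$ at infinity, so $\psi$ is finite on $Z$.

Each $x\in M$ is thus the only complex point of its fiber, and $\psi$ is an immersion at $x$. By Nakayama's lemma, the local rings of $Z$ at $x$ and of the image variety at $\psi(x)$ coincide. Transporting $s_c$ by $\psi$ gives the required system.

For the lower bound let $X\cong\mathbb{RP}^d$ be the variety of orthogonal projections $P$ of rank one in $\mathbb R^{d+1}$. Choose generators $B_0,B_1$ of the Lie algebra $\mathfrak{so}(d+1)$ and consider
$$dP/dt=[B_0+uB_1,P],\qquad y=P_{11}.$$
All inputs are admissible. All states are reachable, because a bracket-generating invariant system on a compact connected group is controllable [19]. The span of the Lie derivatives of $P_{11}$ is rotation invariant, so it contains all entries of $P$. The system is therefore rationally observable.

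Apply Theorem V.8(b) and (c) to this system and to any equivalent system in $\mathbb R^n$ with the three stated properties. Both reachable sets are mapped biregularly onto $\operatorname{Reach}(s_c)$. This gives a smooth embedding of $\mathbb{RP}^d$ in $\mathbb R^n$. When $d$ is a power of two, such an embedding requires $n\geq2d$ [20, §11]. ∎

## VI. CONCLUDING REMARKS

Hypersurfaces in $\mathbb R^{d+1}$ are suggested in [1] as canonical state varieties. Corollary V.10 shows that, already for $d=2$, they do not suffice for algebraically controllable and rationally observable systems of maximal life time.

No algorithm is given here for the first selection in Def. IV.3. Its computation is left open, as are systems with general rational dependence on the input and a canonical form for feedback equivalence.
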